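\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\br}{{\boldsymbol r}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bxi}{{\boldsymbol \xi}}
\newcommand{\qs}{{\boldsymbol q}^*}
\newcommand{\vs}{{\boldsymbol v}^*}
\newcommand{\vh}{\hat{\boldsymbol v}}
\newcommand{\vb}{\bar{\boldsymbol v}}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{A scalar proof of value concentration for multiple instance learning on a query-value model}
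\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the query-value model of multiple instance regression, a query vector picks one of the $n$ Gaussian instances in a bag, and a value vector turns that instance into the label. Levien showed that in dimension $d$ the least squares fit to a random assignment of instances is within $O(\epsilon)$ of an explicit vector once there are $m\gtrsim d(\ln n)^6/\epsilon^2$ bags. We give a short proof that needs no matrix concentration and no extreme value asymptotics. In suitable coordinates, all but two columns of the design matrix are Gaussian noise independent of the labels. The error is then controlled by six inner products and four chi-squared variables. The proof gives exponential tails and lowers the threshold to $(d+\ln n)\ln n/\epsilon^2$. A short supplement identifies the correct order as $d\ln n/\epsilon^2$.
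\end{abstract}

\section{Introduction}

Multiple instance learning concerns data in which a label belongs to a whole bag of feature vectors, or instances \cite{dietterich}. In the regression version \cite{raypage}, one instance produces the label and the learner is not told which. Levien \cite{levien} studied a model where this \emph{active instance} has the largest inner product with a query vector $\qs$, and the label is its inner product with a value vector $\vs$.

Iterations of EM type, such as EM-DD \cite{emdd}, guess an active instance in each bag and then regress the labels on the guesses. The main theorem of \cite{levien}, Theorem 4.6 there, describes this regression when the guesses are random and a fraction $f$ of them are right. It says that $m\gtrsim d(\ln n)^6/\epsilon^2$ bags bring the fitted vector within $O(\epsilon)$ of its population counterpart.

The original proof writes the fit as $A^{-1}B\vs$ for two empirical $d\times d$ moment matrices and approximates both in spectral norm. It combines the covariance estimation theorem for sub-Gaussian vectors, separate estimates for rightly and wrongly guessed bags, a $2d\times2d$ embedding of $B$, a perturbation bound for $A^{-1}$, and the asymptotics of Gaussian maxima.

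We avoid these steps by using the fact that selection and labeling involve only two directions. The other $d-2$ regressors are pure noise, and the size of their fitted coefficients obeys an exact identity in distribution. What is left is a regression on two columns. The only concentration result we quote is Bernstein's inequality for sums of real random variables. At any fixed confidence level, Chebyshev's inequality can take its place.

\subsection{Organization and contributions of this paper}

\begin{itemize}
\item Section~\ref{sec:model} recalls the model and chooses coordinates that isolate the noise columns.
\item Section~\ref{sec:manybag} states Theorem~\ref{thm:conc}, which contains \cite[Theorem 4.6]{levien} for every covariance, every match fraction and every angle between query and value. It also treats uniform initialization and the exact power of $\ln n$.
\item Appendix~\ref{app:proofs} contains the proofs. No lemma of \cite{levien} is assumed. In particular, we rederive the formula for the limit vector.
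\end{itemize}

\subsection{Related work}

\subsubsection{Multiple instance regression with Gaussian instances}
The model, the concentration statement and the moment formulas in Lemma~\ref{lem:mean} are due to Levien \cite{levien}, whose proof is the only earlier one we know. Gupta and Saket \cite{gupta} had treated the case of a uniformly chosen active instance.

\subsubsection{Least squares with random design}
It is standard to analyze least squares through the residual of the population fit; see Oliveira \cite{oliveira} and Mourtada \cite{mourtada}. Those general results rest on lower bounds for the smallest eigenvalue of a $d\times d$ sample covariance matrix. Here we need such a bound only for a $2\times2$ matrix. Treating the directions that affect the response apart from the rest is familiar from single-index models \cite{brillinger,kereta}.

\subsubsection{Classical Gaussian identities}
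Our tools are classical, and the contribution is to see that they suffice. Eliminating a block of regressors goes back to Frisch and Waugh \cite{frisch} and Lovell \cite{lovell}. Lemma~\ref{lem:noise} is a form of the calculation behind Hotelling's $T^2$ distribution \cite{hotelling}, used for regression by Breiman and Freedman \cite{breiman}. The description of the rows of a pseudoinverse in its proof is also used in \cite{burgisser}. Computing moments of normal order statistics from the independence of the sample mean and the deviations is another standard device \cite{david}.

\section{The query-value model}\label{sec:model}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and set $\|\bu\|_\Sigma=(\bu^T\Sigma\bu)^{1/2}$. If $H$ has full column rank, then $H^+=(H^TH)^{-1}H^T$. A vector or matrix is \emph{standard Gaussian} if its entries are i.i.d.\ ${\rm Normal}(0,1)$, and $\chi_p$ denotes the length of a standard Gaussian vector in $\reals^p$. The letter $C$ stands for absolute constants that may change from one use to the next.

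\subsection{Random assignments and the value update}
Let $n\ge2$, let $\Sigma$ be a positive definite $d\times d$ matrix, and let $\qs,\vs\in\reals^d$ with $\qs\ne0$. For bags $k\in[m]=\{1,\dots,m\}$ and instances $j\in[n]$, the data are
\begin{equation}\label{eq:data}
\bx^k_j\ \text{i.i.d.}\ {\rm Normal}(0,\Sigma),\qquad
\xi_k^*=\operatorname*{argmax}_{j}\ \bx^k_j\cdot\qs,\qquad
y_k=\bx^k_{\xi^*_k}\cdot\vs .
\end{equation}
An assignment $\bxi\in[n]^m$ gives an $m\times d$ matrix $X(\bxi)$ with rows $\bx^k_{\xi_k}$. The value update is the least squares fit $\vh(\bxi)=X(\bxi)^+\by$.

Fix $f\in[0,1]$ with $fm$ an integer. Given the data, we draw $\bxi$ uniformly among the assignments whose matched set $S=\{k:\xi_k=\xi_k^*\}$ has size $fm$. Define
\begin{equation}
\bar A=\frac1m\E[X(\bxi)^TX(\bxi)],\qquad
\bar B=\frac1m\E[X(\bxi)^TX(\bxi^*)],\qquad
\vb=\bar A^{-1}\bar B\vs .
\end{equation}
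Whatever the data are, $S$ is uniform among sets of its size, so it is independent of the data. \emph{We condition on $S$ throughout.} The bags, together with their indices $\xi_k$, are then independent, and for $k\notin S$ the index $\xi_k$ is uniform on $[n]\setminus\{\xi_k^*\}$. By symmetry among bags, the conditioning does not change $\bar A$ or $\bar B$.

\subsection{Standard coordinates}\label{sec:coord}
Choose an orthogonal matrix $O$ so that, with $T=\Sigma^{1/2}O$, the vector $T^T\qs$ is a positive multiple of $\be_1$ and $T^T\vs$ vanishes beyond its second coordinate. Multiply every instance by $T^{-1}$, and multiply $\qs$ and $\vs$ by $T^T$. Labels and assignments are unchanged, and the instances become standard Gaussian. Both $\vh$ and $\vb$ are multiplied by $T^T$, and $\|T^T\bu\|=\|\bu\|_\Sigma$ for all $\bu$.

In these coordinates write
\[
X(\bxi)=[\,U\ \ G\,],
\]
where $U$ consists of the first two columns. (If $d\le2$, then $U=X(\bxi)$ and $G$ is absent.) The assignments depend on the instances only through their first coordinates, and the labels only through their first two. Therefore
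\begin{equation}\label{eq:key}
G\ \text{is standard Gaussian and independent of}\ (U,\by).
\end{equation}

\section{Results for many bags}\label{sec:manybag}

\subsection{Preliminaries}

\begin{defn}
The sub-Gaussian norm of a real random variable $Z$ is $\|Z\|_{\psi_2}=\inf\{K>0:\E e^{Z^2/K^2}\le2\}$.
\end{defn}

Expanding the exponential gives $\E Z^2\le\|Z\|_{\psi_2}^2$ and $\E Z^4\le2\|Z\|_{\psi_2}^4$. We use the scalar Bernstein inequality in the following form \cite[Theorem 2.8.1, with Lemma 2.7.7 and Exercise 2.7.10]{vershynin}.

\begin{lem}\label{lem:bern}
Let $(z_k,z_k')$, $k\in[N]$, be independent pairs of real random variables, not necessarily identically distributed, and let $b_k=\|z_k\|_{\psi_2}\|z_k'\|_{\psi_2}<\infty$. For every $t>0$, with probability at least $1-2e^{-t}$,
\[
\big|\bz\cdot\bz'-\E[\bz\cdot\bz']\big|\le C\Big(\sqrt{t\textstyle\sum_kb_k^2}+t\max_kb_k\Big).
\]
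\end{lem}

Since ${\rm Var}(\bz\cdot\bz')\le2\sum_kb_k^2$, Chebyshev's inequality already proves this with $C$ depending on $t$. Taking $\bz=\bz'$ standard Gaussian shows that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:chi}
p/2-Ct\le\chi_p^2\le2p+Ct .
\end{equation}

The next lemma describes the regression of a fixed vector on pure noise.

\begin{lem}\label{lem:noise}
Let $H$ be a standard Gaussian $N\times p$ matrix with $N\ge p\ge1$, and let $\bz$ be a fixed unit vector. Then
\begin{equation}\label{eq:law}
\chi_N\,\|H^+\bz\|\overset{\rm law}{=}\chi_p/\chi_{N-p+1},
\end{equation}
where the two variables on each side are independent. In particular, if $t>0$ and $N\ge C(p+t)$, then $\|H^+\bz\|\le C\sqrt{p+t}/N$ with probability at least $1-6e^{-t}$.
\end{lem}

\subsection{The value vector}
Let $s$ be the second moment of the maximum of $n$ independent standard normals. Set
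\[
w=\frac{n-s}{n-1},\qquad
\rho=fs+(1-f)w-1=\frac{(s-1)(fn-1)}{n-1}.
\]

\begin{lem}\label{lem:mean}
With $\bu=\Sigma\qs/\|\qs\|_\Sigma$,
\[
\bar A=\Sigma+\rho\,\bu\bu^T\succeq\tfrac12\Sigma,\qquad
\bar B=\bar A-(1-f)\Sigma .
\]
\end{lem}

For $\qs=\be_1$ these are the matrices $\bar A(f)$ and $\bar B(f)$ of \cite{levien}. Our main result, proved in Appendix~\ref{app:proofs}, is the following.

\begin{thm}\label{thm:conc}
There is an absolute constant $C_0$ with the following property. Assume Eq.~\eqref{eq:data}, and let $\bxi$ be uniform among the assignments with exactly $fm$ matches. If $0<\epsilon\le1$, $t\ge1$ and
\begin{equation}\label{eq:m}
m\ge C_0\,\frac{(d+t\ln n)\ln n}{\epsilon^2},
\end{equation}
then with probability at least $1-20e^{-t}$,
\[
\big\|\vh(\bxi)-\bar A^{-1}\bar B\vs\big\|_\Sigma\le\epsilon\,\|\vs\|_\Sigma .
\]
\end{thm}

The right side of Eq.~\eqref{eq:m} is at most $C(d+t)(\ln n)^6/\epsilon^2$. The Euclidean error is at most $\epsilon\,(\|\Sigma\|\|\Sigma^{-1}\|)^{1/2}\|\vs\|$. Thus the theorem contains \cite[Theorem 4.6]{levien}, in which the confidence level and the dependence on $\Sigma$ and $\vs$ are left implicit.

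The idea is that $\vh-\vb$ is the least squares fit to the residual $\br=\by-X(\bxi)\vb$, whose length is $O(\sqrt{m\ln n})$. By the definition of $\vb$, the two columns of $U$ are orthogonal to $\br$ on average. The columns of $G$ are independent of $\br$, so by Lemma~\ref{lem:noise} their coefficients have norm $O(\|\br\|\sqrt d/m)=O(\sqrt{d\ln n/m})$.

\subsection{Implications for a uniform initial assignment}
Suppose instead that $\bxi$ is uniform on $[n]^m$ and independent of the data. The bags are then independent without any conditioning, and Eq.~\eqref{eq:key} still holds. The formulas of Lemma~\ref{lem:mean} are affine in $f$, so they hold with the mean match fraction $f=1/n$. This gives $\rho=0$ and $\vb=\vs/n$ for every query. The proof of Theorem~\ref{thm:conc} uses nothing else about $\bxi$. Applying it with $\epsilon/n$ gives
\[
\|n\vh(\bxi)-\vs\|_\Sigma\le\epsilon\|\vs\|_\Sigma
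\quad\text{when}\quad
m\ge C_0\,n^2(d+t\ln n)\ln n/\epsilon^2,
\]
with probability at least $1-20e^{-t}$. This improves the bound $dn^2(\ln n)^6$ of \cite{levien} for approximating the direction of $\vs$ in one update.

\subsection{The power of the logarithm}
The following supplement is not needed for Theorem~\ref{thm:conc}. It is the only place where we use the standard fact that $s\sim2\ln n$ as $n\to\infty$.

\begin{prop}\label{prop:sharp}
{\rm(a)} Theorem~\ref{thm:conc} remains true, for a suitable absolute $C_0$, when Eq.~\eqref{eq:m} is replaced by $m\ge C_0(d+t)\ln n/\epsilon^2$.

{\rm(b)} Let $\Sigma=I$ and $\qs=\vs=\be_1$. Fix $n$, $d\ge3$ and a rational $f<1$, and let $\bh_2$ consist of the last $d-2$ coordinates of $\vh-\vb$. As $m\to\infty$ with $fm$ an integer, $m\|\bh_2\|^2$ converges in law to $\sigma^2\chi^2_{d-2}$, where $\sigma^2\ge(1-f)(s-2)$.
\end{prop}

By (b), for large $n$ and $\epsilon\to0$, accuracy $\epsilon$ with probability $1/2$ requires on the order of $(1-f)d\ln n/\epsilon^2$ bags. Hence the order $d\ln n/\epsilon^2$ in (a) cannot be improved when $f$ is bounded away from $1$.

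\section{Conclusion}
For a random assignment, the value update is a regression on two columns padded with independent noise, and scalar estimates suffice to control it. The argument relies on Gaussian instances through Eq.~\eqref{eq:key}. Like the theorem of \cite{levien}, it covers a single update. Later assignments depend on all coordinates of the data, so the full EM dynamics would need a further idea.

\appendix
\numberwithin{equation}{section}

\section{Notation}\label{app:notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
$m,\ n,\ d$ & Bag count, bag size and dimension\\
$\bxi,\ \bxi^*,\ S,\ f$ & Random and true assignments, matched set, and $|S|/m$\\
$\vh,\ \vb,\ \br$ & Empirical fit, population fit, and residual $\by-X(\bxi)\vb$\\
$U,\ G$ & First two and last $d-2$ columns of $X(\bxi)$ in standard coordinates\\
$s,\ w$ & Second moments of the maximal and of a random non-maximal normal\\
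\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

We begin with the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\bg\in\reals^N$ and $\bg'\in\reals^p$ be standard Gaussian and independent of $H$. A matrix and its transpose have the same nonzero singular values, so $\|H^+\bg\|$ and $\|(H^+)^T\bg'\|$ have the same law. The law of $H^+$ is invariant under orthogonal maps on either side. Conditioning on $\bg$ and $\bg'$ therefore gives
\[
\|\bg\|\,\|H^+\bz\|\overset{\rm law}{=}\|\bg'\|\,\|(H^+)^T\be_1\| .
\]
The vector $(H^+)^T\be_1$ lies in the column space of $H$, has inner product $1$ with the first column, and is orthogonal to the others. Its length is thus the reciprocal of the distance from the first column to the span of the other $p-1$. That distance has law $\chi_{N-p+1}$, which proves Eq.~\eqref{eq:law}. For the tail bound, apply Eq.~\eqref{eq:chi} to each of the three chi variables.
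\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Since $TT^T=\Sigma$ and $T\be_1=\bu$, we may work in standard coordinates. All coordinates after the first are independent standard normals, independent of the first coordinates and the assignments. So $\bar A$ and $\bar B$ are diagonal, with $\bar A_{ii}=1$ and $\bar B_{ii}=f$ for $i\ge2$.

Let $Z_1,\dots,Z_n$ be the first coordinates in one bag, with maximum $M$ and average $\bar Z$. As $\bar Z$ is independent of the deviations $(Z_j-\bar Z)_j$, it is independent of $M-\bar Z$. Hence $\E[\bar ZM]=\E\bar Z^2=1/n$. In an unmatched bag we average over the $n-1$ non-maximal indices, so
\begin{align*}
\bar A_{11}&=fs+\frac{1-f}{n-1}\,\E\Big[\sum_jZ_j^2-M^2\Big]=fs+(1-f)w=1+\rho,\\
\bar A_{11}-\bar B_{11}&=\frac{1-f}{n-1}\,\E\sum_jZ_j(Z_j-M)=1-f .
\end{align*}
Finally, $Z_1^2\le M^2+(\min_jZ_j)^2\le\sum_jZ_j^2$. Taking expectations and using symmetry gives $1\le2s\le n$. Thus $s,w\ge1/2$, and $\bar A_{11}\ge1/2$.
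\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Work in standard coordinates and, by homogeneity, take $\|\vs\|=1$. Set
\[
K=\sqrt{8\log_2n},\qquad \eta=K\sqrt{d/m}+K^2\sqrt{t/m}.
\]
Eq.~\eqref{eq:m} gives $\eta\le C\epsilon/\sqrt{C_0}$. It is therefore enough to bound the error by $C\eta$ when $\eta$ is below a small absolute constant. Note that $d+t\le\eta^2m$.

By Lemma~\ref{lem:mean}, $\vb=(I-(1-f)\bar A^{-1})\vs$, and the matrix here is diagonal with entries in $[-1,1]$. So $\|\vb\|\le1$, and $\vb$ vanishes beyond its second coordinate. The residual $\br=\by-X(\bxi)\vb$ is thus a function of $(U,\by)$. It satisfies
\begin{equation}\label{eq:res}
\vh-\vb=X(\bxi)^+\br,\qquad
\E[X(\bxi)^T\br]=m(\bar B\vs-\bar A\vb)=0 .
\end{equation}

\emph{The first two columns.} If $Z$ is selected by any rule from $n$ standard normals $Z_j$, then $\E e^{Z^2/4}\le\sum_j\E e^{Z_j^2/4}=\sqrt2\,n\le n^2$. By Jensen's inequality, $\E e^{Z^2/K^2}\le(n^2)^{4/K^2}=2$. The entries of $U$, $\by$ and $X(\bxi)\vb$ therefore have sub-Gaussian norm at most $K$, and those of $\br$ at most $2K$.

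Apply Lemma~\ref{lem:bern} to the six inner products formed from $\br$ and the columns of $U$. Using Eq.~\eqref{eq:res} and $t\le m$, we get, with probability at least $1-12e^{-t}$,
\[
\|U^TU-\E[U^TU]\|\le C\eta m,\qquad
\|U^T\br\|\le C\eta m,\qquad
\|\br\|^2\le CK^2m .
\]
Lemma~\ref{lem:mean} gives $\E[U^TU]\succeq(m/2)I$. On this event, then, $U^TU\succeq(m/4)I$ and
\begin{equation}\label{eq:U}
\|U^+\|\le2/\sqrt m,\qquad
\|U^+\br\|\le C\eta,\qquad
\|\br\|\le CK\sqrt m .
\end{equation}
If $d\le2$, the proof is complete.

\emph{The noise columns.} Condition on a pair $(U,\br)$ in this event. Let $[\,V\ \ W\,]$ be an orthogonal matrix whose first two columns $V$ span the range of $U$. By Eq.~\eqref{eq:res}, the error $\vh-\vb=(\bh_1,\bh_2)$ minimizes $\|\br-U\bh_1-G\bh_2\|$. Minimizing first over $\bh_1$ gives
\begin{equation}\label{eq:fw}
\bh_1=U^+\br-U^+V(V^TG)\bh_2,\qquad
\bh_2=(W^TG)^+W^T\br .
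\end{equation}
By Eq.~\eqref{eq:key}, $V^TG$ and $W^TG$ are standard Gaussian, of sizes $2\times(d-2)$ and $(m-2)\times(d-2)$. Apply Eq.~\eqref{eq:chi} to the Frobenius norm of the first and Lemma~\ref{lem:noise} to the second. With probability at least $1-8e^{-t}$,
\[
\|V^TG\|\le\sqrt m,\qquad
\|\bh_2\|\le C\|\br\|\frac{\sqrt{d+t}}{m}\le C\eta .
\]
Eqs.~\eqref{eq:U} and \eqref{eq:fw} now give $\|\bh_1\|\le C\eta+2\|\bh_2\|$. Hence $\|\vh-\vb\|\le C\eta$ with probability at least $1-20e^{-t}$. This holds for every $S$, so it also holds unconditionally.
\end{proof}

It remains to prove the supplement. We keep the notation of the last proof.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Redefine $\eta=K\sqrt{(d+t)/m}$. Only the first two bounds in Eq.~\eqref{eq:U} need a new argument.

Every entry $Z$ of $U$ satisfies $\|Z\|_{\psi_2}^2\le C\,\E Z^2$. In the second column, $Z$ is standard normal. In a matched row of the first column, $\E Z^2=s\ge K^2/C$, because $s\ge1/2$ and $s\sim2\ln n$. In an unmatched row, $\E Z^2=w\ge1/2$, while $\E e^{Z^2/4}\le\sqrt2\,n/(n-1)\le4$ gives $\|Z\|_{\psi_2}^2\le8$.

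Let $D$ be the diagonal matrix $(\E[U^TU]/m)^{1/2}$ and put $\tilde U=UD^{-1}$. Then $\|D^{-1}\|\le\sqrt2$ and $\E[\tilde U^T\tilde U]=mI$. The squared sub-Gaussian norms in each column of $\tilde U$ sum to at most $Cm$. Lemma~\ref{lem:bern} thus applies to the entries of $\tilde U^T\tilde U$ and $\tilde U^T\br$ with $\sum_kb_k^2\le CK^2m$ and $\max_kb_k\le CK^2$. With the same probability as before, they deviate from their means by at most $C(K\sqrt{mt}+K^2t)\le C\eta m$. Hence $\tilde U^T\tilde U\succeq(m/2)I$ and $\|\tilde U^+\br\|\le C\eta$. Since $U^+=D^{-1}\tilde U^+$, Eq.~\eqref{eq:U} follows.

(b) Let $\sigma^2=\E\|\br\|^2/m$. By Lemma~\ref{lem:mean} and $w\le2$,
\[
\sigma^2=s-\frac{\bar B_{11}^2}{\bar A_{11}}
=(1-f)\Big(s-w+2-\frac{1-f}{\bar A_{11}}\Big)\ge(1-f)(s-2).
\]
By Lemma~\ref{lem:bern}, the quantities $U^TU/m$, $U^T\br/m$ and $\|\br\|^2/m$ converge in probability to their means. Therefore
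\[
\frac1m\|W^T\br\|^2=\frac1m\Big(\|\br\|^2-\br^TU(U^TU)^{-1}U^T\br\Big)\to\sigma^2
\]
in probability. By Eqs.~\eqref{eq:fw} and \eqref{eq:law}, $m\|\bh_2\|$ is distributed as $\|W^T\br\|$ times an independent factor that converges in law to $\chi_{d-2}$. Slutsky's theorem finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{breiman} L.~Breiman and D.~Freedman, \emph{How many variables should be entered in a regression equation?}, J. Amer. Statist. Assoc., 78 (1983), pp.~131--136.

\bibitem{brillinger} D.~R. Brillinger, \emph{A generalized linear model with ``Gaussian'' regressor variables}, in A Festschrift for Erich L. Lehmann, Wadsworth, 1983, pp.~97--114.

\bibitem{burgisser} P.~B\"urgisser and F.~Cucker, \emph{Smoothed analysis of Moore--Penrose inversion}, arXiv:1002.4690, 2010.

\bibitem{david} H.~A. David and H.~N. Nagaraja, \emph{Order Statistics}, 3rd ed., Wiley, 2003.

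\bibitem{dietterich} T.~G. Dietterich, R.~H. Lathrop, and T.~Lozano-P\'erez, \emph{Solving the multiple instance problem with axis-parallel rectangles}, Artificial Intelligence, 89 (1997), pp.~31--71.

\bibitem{frisch} R.~Frisch and F.~V. Waugh, \emph{Partial time regressions as compared with individual trends}, Econometrica, 1 (1933), pp.~387--401.

\bibitem{gupta} A.~Gupta and R.~Saket, \emph{Learning algorithms for multiple instance regression}, in Proc. UAI, PMLR 286, 2025, pp.~1600--1615.

\bibitem{hotelling} H.~Hotelling, \emph{The generalization of Student's ratio}, Ann. Math. Statist., 2 (1931), pp.~360--378.

\bibitem{kereta} \v{Z}.~Kereta and T.~Klock, \emph{Estimating covariance and precision matrices along subspaces}, arXiv:1909.12218, 2019.

\bibitem{levien} E.~Levien, \emph{EM-based iterations for multiple instance learning on a query-value model}, arXiv:2607.17404, 2026.

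\bibitem{lovell} M.~C. Lovell, \emph{Seasonal adjustment of economic time series and multiple regression analysis}, J. Amer. Statist. Assoc., 58 (1963), pp.~993--1010.

\bibitem{mourtada} J.~Mourtada, \emph{Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices}, arXiv:1912.10754, 2019.

\bibitem{oliveira} R.~I. Oliveira, \emph{The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties}, arXiv:1312.2903, 2013.

\bibitem{raypage} S.~Ray and D.~Page, \emph{Multiple instance regression}, in Proc. ICML, 2001, pp.~425--432.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, 1st ed., Cambridge University Press, 2018.

\bibitem{emdd} Q.~Zhang and S.~A. Goldman, \emph{EM-DD: An improved multiple-instance learning technique}, in Advances in Neural Information Processing Systems 14, 2001.

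\end{thebibliography}

\end{document}
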